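# On the Number of Features Selected by Multiplicative Multitask Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative multitask feature learning writes the weights of a task as the product of a shared gate, penalized by $\ell_k^k$, and a task-specific vector, penalized by $\ell_p^p$. We ask how many features an optimal gate can keep when the numbers of tasks and candidate features are unlimited. We answer this for the whole nonconvex range $p\ge1$, $1/p+1/k>1$. If the pooled data have rank $n$, the worst case is $\Theta(n^{1+k(1/p-1/2)}\log n)$ for $p<2$, asymptotically $2n/(2-k)$ for $p=2$, and $\Theta(n)$ for $p>2$. The upper bounds hold for every loss and every global minimizer. In particular, the formulation $(p,k)=(2,1)$ never selects more than $2n$ features, whereas the multi-level LASSO can require order $n^{3/2}\log n$ and the formulation $(1,2)$ order $n^2\log n$. For $p<2$, a randomized polynomial-time algorithm prunes any model to the optimal worst-case order without changing its training predictions or raising its objective.

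## 1 Introduction

Multitask feature learning (MTFL) looks for a small set of features that serves many prediction problems. Wang, Bi, Yu and Sun [1] studied a family of MTFL methods in which one gate vector multiplies the parameters of all tasks. The family has two exponents, $p$ for the task-specific factor and $k$ for the gate. It contains the method of [2] at $(2,2)$ and the multi-level LASSO [3] at $(1,1)$. They reduced the family to joint row regularization, added the formulations $(2,1)$ and $(1,2)$, and compared the four empirically. The gate is there to discard features, but every new task has a reason to open more of them. Does the number of selected features stop growing, and if so, where?

For one task the answer is classical. A strictly concave penalty selects linearly independent features, hence at most the rank $n$ of the data [4]. Nakhleh and Nowak [5] give a version for single-output ReLU networks. For $T$ tasks the same argument gives only $nT$. More than $n$ features can indeed be selected: in transport networks with concave costs, several commodities or fluctuating loads make loops optimal [6, 7]. The closest bound that is free of $T$ is due to Shenouda, Parhi, Lee and Nowak [8]. They show that the multitask LASSO, which is the convex formulation $(2,2)$, has a solution with at most $n^2$ features. Work on nonconvex mixed norms has addressed recovery and algorithms [9]. We know of no earlier bound for these penalties that depends on $n$ alone.

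A related line of work constructs volumetric spanners, small subsets of vectors that represent all the others with small coefficients [10, 11]. For coefficients of $\ell_p$ norm at most one, with $1<p<2$, the size needed is $n^{p/(2p-2)}$ up to logarithms. For $p=1$ it is exponential [11]. Those results concern a subset that one is free to choose, and they do not bound the support of an exact minimizer.

In this paper we determine the worst-case support size, up to constant factors, for every nonconvex member of the family with $p\ge1$. The exponent for $p<2$ is strictly smaller than the spanner exponent and stays finite at $p=1$. The main difficulty is that exact minimizers can have rows of very different magnitudes. Small rows barely affect the objective, yet each counts as a feature. Our upper bound charges all magnitudes to one determinant, and our lower bound shows that order $\log n$ magnitudes can be filled simultaneously.

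Several tools are borrowed. Determinant local search comes from [11], and summing leverages through a determinant is familiar from online row sampling [12]. Random halving is used as in [13]. The volume estimate for random polytopes follows Gluskin [14] and Ball and Pajor [15].

## 2 The Multiplicative MTFL Problem

Task $t\in\{1,\dots,T\}$ has data $X_t\in\mathbb R^{\ell_t\times d}$, labels $y_t$ and weights $\alpha_t=\mathrm{diag}(c)\beta_t$. For $1\le p<\infty$ and $k,\gamma_1,\gamma_2>0$, the problem of [1] is

$$\min_{\beta_t,\;c\ge0}\ \sum_{t}L(X_t\alpha_t,y_t)+\gamma_1\sum_t\|\beta_t\|_p^p+\gamma_2\|c\|_k^k. \tag{1}$$

Here $L$ is any real-valued loss. Let $A=[\alpha_1,\dots,\alpha_T]$ have rows $\alpha^j$, entries $\alpha_j^t$ and row norms $m_j=\|\alpha^j\|_p$. Feature $j$ is *selected* if $m_j>0$. At an optimum this is the same as $c_j>0$.

Let $n$ be the rank of the matrix obtained by stacking all $X_t$. If the tasks share their examples, as in multi-output regression, $n$ is at most the number of examples. Fix a matrix $X=[x_1,\dots,x_d]\in\mathbb R^{n\times d}$ with the same row space as the stacked matrix. The total loss is then a function $\mathcal L(XA)$.

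Minimizing $\gamma_1m_j^pc_j^{-p}+\gamma_2c_j^k$ over each $c_j$ turns Problem (1) into

$$\min_A\ \mathcal L(XA)+\lambda\,\Omega(A),\qquad \Omega(A)=\sum_jm_j^r,\qquad \frac1r=\frac1p+\frac1k, \tag{2}$$

where $\lambda=(p+k)(\gamma_1/k)^{k/(p+k)}(\gamma_2/p)^{p/(p+k)}$. Apart from the numerical factor in $\lambda$ when $p\ne k$, this is Theorem 1 of [1]. The penalty is nonconvex exactly when $r<1$.

Every minimizer $\hat A$ of (2) solves

$$\min_A\ \Omega(A)\quad\text{subject to}\quad XA=Y \tag{3}$$

with $Y=X\hat A$. Upper bounds therefore need only be proved for (3).

Lower bounds for (3) also transfer. Take $X_t=X$ and the loss $\|XA-Y\|_F^2$. As $\lambda\to0$, minimizers of (2) stay bounded and their limit points solve (3). Nonzero rows stay nonzero under small perturbations. So if every solution of (3) selects at least $N$ features, every solution of (2) does too for small $\lambda$. Rescaling $Y$ gives the same conclusion for any prescribed $\lambda$.

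Let $F_{p,k}(n)$ be the supremum of the number of features selected by a global minimizer of (1). It ranges over all $T$, $d$, losses, tuning parameters and data of rank at most $n$. Constants $C$ and implicit constants depend only on $p$ and $k$ unless stated otherwise.

## 3 Theoretical Analysis

**Theorem 1.** *Let $p\ge1$, $1/p+1/k>1$ and $n\ge2$. Put $\theta=1+k(1/p-1/2)$.*

1. *If $p<2$, then $F_{p,k}(n)=\Theta(n^\theta\log n)$.*
2. *If $p=2$, then $(1-o(1))\dfrac{2n}{2-k}\le F_{2,k}(n)\le\dfrac{2n}{2-k}$.*
3. *If $p>2$, then $n\le F_{p,k}(n)\le\dfrac{p-r}{1-r}\,n$.*

*For any given $\gamma_1,\gamma_2$, each lower bound is met by every global minimizer of some least squares problem with a common design.*

**Proof.** Lemma 1 gives the upper bounds for $p\ge2$. For $p<2$, we group the selected rows into levels by magnitude. Lemma 3 shows that level $l$ of a minimizer has $O(n^{\theta-1}D_l)$ rows, where $D_l$ is a weighted count defined below. Lemma 2 shows that $\sum_lD_l=O(n\log n)$. The lower bounds in parts 1 and 2 are Lemmas 5 and 6. The lower bound in part 3 follows from $X=Y=I_n$. ∎

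In this section we discard unselected features and restrict to the span of the remaining columns, which can only lower $n$. A feature with $x_j=0$ can always be deleted. Thus all features are selected and their columns span $\mathbb R^n$.

For a spanning family $(z_i)$ with $G=\sum_iz_iz_i^\top$, the *leverages* $\tau_j=z_j^\top G^{-1}z_j$ lie in $[0,1]$ and sum to $n$. If $\tau_j<1$, the coefficients $b_i=z_i^\top G^{-1}z_j/(1-\tau_j)$ satisfy

$$z_j=\sum_{i\ne j}b_iz_i,\qquad \sum_{i\ne j}b_i^2=\frac{\tau_j}{1-\tau_j}. \tag{4}$$

**Lemma 1.** *Let $p\ge2$ and $r<1$. Every local minimizer of (3) selects at most $n(p-r)/(1-r)$ features. If $p=2$, every global minimizer selects at most $2n/(2-k)$.*

**Proof.** Take $z_i=m_i^{1-r/2}x_i$ and an index $j$ with $\tau_j<1$. By (4), the perturbation

$$\alpha^j\to(1-s)\alpha^j,\qquad \alpha^i\to\alpha^i+s\,b_i(m_i/m_j)^{1-r/2}\alpha^j\quad(i\ne j)$$

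preserves $XA$. At $v\ne0$, the second derivative of $\|v\|_p^r$ in a direction $u$ is at most

$$r(p-1)\|v\|_p^{r-p}\sum_t|v_t|^{p-2}u_t^2\le r(p-1)\|v\|_p^{r-2}\|u\|_p^2,$$

by Hölder's inequality. The second derivative of $\Omega$ at $s=0$ is therefore at most

$$r\,m_j^r\Big[-(1-r)+(p-1)\frac{\tau_j}{1-\tau_j}\Big].$$

It must be nonnegative, so every leverage is at least $(1-r)/(p-r)$. Summing proves the first claim.

For $p=2$, write (3) in gate form with $\gamma_1=\gamma_2=1$ and eliminate the $\beta_t$. The optimal gate minimizes

$$\Gamma(c)=\mathrm{tr}(Y^\top K_c^{-1}Y)+\sum_jc_j^k,\qquad K_c=\sum_jc_j^2x_jx_j^\top, \tag{5}$$

among gates with $K_c$ invertible. Now take $z_j=c_jx_j$ and $E_j=\|Y^\top K_c^{-1}z_j\|_2^2$. By the Sherman–Morrison formula, multiplying $c_j^2$ by $1-s$ changes $\Gamma$ by

$$\frac{sE_j}{1-s\tau_j}-c_j^k\big(1-(1-s)^{k/2}\big).$$

Stationarity at $s=0$ gives $E_j=kc_j^k/2$. If $\tau_j<1$, the choice $s=1$ is admissible and gives $\tau_j\ge1-k/2$. Summing proves the second claim. ∎

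Now let $1\le p<2$ and $r<1$, and let $A$ be any weight matrix. The *level* of feature $j$ is $l_j=\lceil\log_2m_j\rceil$. Let $R=2^h$, where $h\ge1$ is the smallest integer with

$$R^{p-r}\ge C_0\,n^{1-p/2}.$$

The constant $C_0$ is fixed in Lemma 3. Since $r/(p-r)=k/p$, we have $R^r=O(n^{\theta-1})$ and $h=O(\log2n)$.

Put $a=(1-r)/(1+r)$, so that $ar=1-r-a$. For integers $u$ define

$$\omega(u)=2^{-ar\,\mathrm{dist}(u,[0,h])},\qquad g(u)=\sum_{v\le u}\omega(v),\qquad W=\sum_{v\in\mathbb Z}\omega(v).$$

Uniformly in $h$, we have $W=h+O(1)$ and $g(u)=\min(\max(u,0),h)+O(1)$. For a level $l$ and a spanning set $S$ of features, put

$$z_{j,l}=2^{a(l_j-g(l_j-l))}x_j,\qquad G_l(S)=\sum_{i\in S}z_{i,l}z_{i,l}^\top,\qquad \Phi_l(S)=\log_2\det G_l(S)-|S|.$$

The scaling favors rows far above level $l$, which can absorb extra weight cheaply, and discourages rows far below it.

Write $\tau_j=z_{j,l}^\top G_l(S)^{-1}z_{j,l}$. Call $S$ *$l$-stable* if $\tau_i\ge1/4$ for $i\in S$ and $\tau_j\le3$ for $j\notin S$. A stable set has at most $4n$ elements.

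Deleting $i$ multiplies the determinant by $1-\tau_i$, and inserting $j$ multiplies it by $1+\tau_j$. Deleting or inserting a feature that violates stability thus keeps $S$ spanning and raises $\Phi_l$ by more than $1/2$. Repeating such moves ends at a stable set.

We *sweep* the occupied levels in increasing order, starting from any spanning set. At level $l$ we apply these moves to the previous set until it is $l$-stable. Call the result $S_l$, and put

$$D_l=\sum_{i\in S_l}\omega(l_i-l).$$

**Lemma 2.** *The sum over occupied levels satisfies $\sum_lD_l\le(4W+2/a)\,n$.*

**Proof.** We have $z_{i,l+1}=2^{a\omega(l_i-l)}z_{i,l}$, so $\Phi_l(S)$ is nondecreasing in $l$. Choose an $n$-subset $I$ of $S_l$ with probability proportional to $\det(z_{i,l}:i\in I)^2$. By the Cauchy–Binet formula, $\mathbb P(i\in I)=\tau_i$ and

$$\frac{\det G_{l+1}(S_l)}{\det G_l(S_l)}=\mathbb E\prod_{i\in I}2^{2a\omega(l_i-l)}.$$

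Jensen's inequality and $\tau_i\ge1/4$ give $\Phi_{l+1}(S_l)-\Phi_l(S_l)\ge aD_l/2$.

Let $l'$ and $l''$ be the first and last occupied levels. Moves only raise the potential, and each vector is stretched by at most $2^{aW}$ in total. Hence

$$\frac a2\sum_lD_l\le\Phi_{l''+1}(S_{l''})-\Phi_{l'}(S_{l'})\le2aWn+\Phi_{l'}(S_{l''})-\Phi_{l'}(S_{l'}).$$

For any spanning $S$, stability gives $\mathrm{tr}\big(G_{l'}(S_{l'})^{-1}G_{l'}(S)\big)\le3|S|$. The arithmetic–geometric mean inequality then yields

$$\Phi_{l'}(S)-\Phi_{l'}(S_{l'})\le n\log_2(3|S|/n)-|S|\le n.$$

Taking $S=S_{l''}$ finishes the proof. ∎

Fix an occupied level $l$, and let $J$ be the set of its features outside $S_l$. For $i\in S_l$ and $j\in J$ put

$$u_i=l_i-l,\qquad \psi_i=2^{a(u_i-g(u_i)+g(0))},\qquad b_{ij}=z_{i,l}^\top G_l(S_l)^{-1}z_{j,l}.$$

Then $x_j=\sum_i\psi_ib_{ij}x_i$ and $\sum_ib_{ij}^2=\tau_j\le3$. With independent uniform signs $\epsilon_j$, the following update therefore preserves $XA$:

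$$\alpha^j\leftarrow(1+\epsilon_j)\alpha^j\quad(j\in J),\qquad \alpha^i\leftarrow\alpha^i-\psi_i\sum_{j\in J}\epsilon_jb_{ij}\alpha^j\quad(i\in S_l). \tag{6}$$

All right-hand sides use the old rows.

**Lemma 3.** *There are constants $C_0,C_1,\nu>0$ with the following property. If level $l$ has more than $C_1R^rD_l$ features, then with probability at least $\nu/2$ the update (6) strictly lowers $\Omega$ and removes a feature. In particular, no global minimizer of (3) has such a level.*

**Proof.** By homogeneity we may measure rows in units of $2^l$. Then $1/2<m_j\le1$ for $j\in J$, and $m_i>2^{u_i-1}$ for $i\in S_l$. Let $f_i=\|\sum_j\epsilon_jb_{ij}\alpha^j\|_p$. Since $p\le2$,

$$\mathbb Ef_i^p\le\sum_t\Big(\sum_jb_{ij}^2(\alpha_j^t)^2\Big)^{p/2}\le\sum_j|b_{ij}|^pm_j^p.$$

Hölder's inequality and $|S_l|\le4n$ give

$$\mathbb E\sum_if_i^p\le4|J|\,n^{1-p/2}. \tag{7}$$

The penalty of row $i\in S_l$ rises by at most

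$$\Delta_i:=(m_i+\psi_if_i)^r-m_i^r\le\min\{\psi_i^rf_i^r,\ m_i^{r-1}\psi_if_i\}.$$

If $u_i\le h$, then $\psi_i^r\le C\omega(u_i)$. If $u_i>h$, then

$$m_i^{r-1}\psi_i\le C\,2^{(r-1)u_i+a(u_i-h)}=CR^{r-1}\omega(u_i).$$

Both $(f_i/R)^r$ and $f_i/R$ are at most $1+(f_i/R)^p$. So in either case

$$\Delta_i\le C_2\,\omega(u_i)\,(R^r+R^{r-p}f_i^p),$$

with $C_2$ independent of $h$ and hence of $C_0$.

The change in $\Omega$ is at most

$$V=\sum_{j\in J}\big((1+\epsilon_j)^r-1\big)m_j^r+\sum_i\Delta_i.$$

Put $\nu=(1-2^{r-1})/2>0$. By (7) and the definition of $R$,

$$\mathbb EV\le-\nu|J|+C_2R^rD_l+4C_2|J|/C_0.$$

Choose $C_0=16C_2/\nu$ and $C_1=1+4C_2/\nu$. At most $D_l$ features of level $l$ lie in $S_l$, so $|J|>(C_1-1)R^rD_l$. Thus $\mathbb EV\le-\nu|J|/2$. Since $V\ge-|J|$, we obtain $\mathbb P(V<0)\ge\nu/2$. Finally, $V<0$ requires some $\epsilon_j=-1$, which removes feature $j$. ∎

## 4 Probabilistic Constructions

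Both lower bounds use independent columns $x_j\sim N(0,I_n/n)$. We first show that most columns are expensive to represent by the others, however the features are ranked.

**Lemma 4.** *For each $\delta\in(0,1]$ there is $\kappa>0$ such that, if $n\le d\le n^{O(1)}$, the following holds with probability tending to one. For any permutation $\pi$ of $\{1,\dots,d\}$, put $v_j=(\pi(j)/n)^\delta$ if $\pi(j)>n/2$, and $v_j=0$ otherwise. Then all but at most $n+dn^{-1/3}$ indices $t$ are good, in the sense that*

$$x_t=\sum_{j\ne t}b_jx_j\quad\Longrightarrow\quad\sum_{j\ne t}v_j|b_j|>\kappa\sqrt n.$$

**Proof.** Constants here depend only on $\delta$. Fix $\pi$, let $H=\{j:\pi(j)\le n/2\}$, and fix a set $U$ disjoint from $H$. Let $Q$ be the orthogonal projection onto $E=\{x_j:j\in H\}^\perp$, which almost surely has dimension $n'=\lceil n/2\rceil$. Let $\mathcal K$ be the symmetric convex hull of an orthonormal basis of $E$ and of the vectors $Qx_j/v_j$ with $j\notin H\cup U$ and $\|x_j\|_2\le2$.

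Šidák's inequality [16] states that the standard Gaussian measure of an intersection of centered slabs is at least the product of their measures. Writing $\mathsf g$ for a standard normal variable, the polar body $\mathcal K^\circ\subset E$ thus has Gaussian measure, and hence volume, at least

$$\mathbb P(|\mathsf g|\le1)^n\prod_{i>n/2}\mathbb P\big(|\mathsf g|\le\tfrac12(i/n)^\delta\big)\ge e^{-Cn}.$$

The Blaschke–Santaló inequality bounds $\mathrm{vol}(\mathcal K)\,\mathrm{vol}(\mathcal K^\circ)$ by the squared volume of the unit ball. So $\mathrm{vol}(\mathcal K)\le(C/n)^{n'}$.

Given the columns outside $U$, the vectors $Qx_t$, $t\in U$, are independent with density at most $n^{n'/2}$. Each lies in $3\kappa\sqrt n\,\mathcal K$ with probability at most $(3C\kappa)^{n'}$, which is at most $e^{-n}$ for small $\kappa$. There are at most $d!\,2^d$ pairs $(\pi,U)$, and $d!\,2^d\exp(-dn^{1/6}/8)\to0$. Hence, with probability tending to one, all $\|x_j\|_2\le2$ and no pair satisfies

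$$|U|\ge dn^{-5/6}/8,\qquad Qx_t\in3\kappa\sqrt n\,\mathcal K\ \text{ for all }t\in U. \tag{8}$$

On this event, suppose some $\pi$ has more than $dn^{-1/3}$ bad indices outside $H$. For each such $t$ fix a representation $(b_{jt})_{j\ne t}$ with $\sum_jv_j|b_{jt}|\le\kappa\sqrt n$. Since $v_j\ge1/2$ outside $H$, we have $\sum_{j\notin H}|b_{jt}|\le2\kappa\sqrt n$.

Sample these bad indices independently with probability $1/(4\sqrt n)$. Retain a sampled $t$ if the sum of $|b_{jt}|$ over sampled $j\ne t$ is at most $\kappa$. By Markov's inequality, a sampled index is retained with probability at least $1/2$. Some outcome therefore retains a set $U$ with $|U|\ge dn^{-5/6}/8$.

For $t\in U$, apply $Q$ to its representation. The terms in $H$ vanish. The terms outside $H\cup U$ sum to a point of $\kappa\sqrt n\,\mathcal K$. The terms in $U$ sum to a vector of length at most $2\kappa$, which lies in $2\kappa\sqrt n\,\mathcal K$. This gives (8), a contradiction. ∎

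**Lemma 5.** *Let $1\le p<2$ and $r<1$. For all large $n$, there is an instance of (3) whose global minimizers all select at least $n^\theta\log n/C$ features.*

**Proof.** Let $p'\in(2,\infty]$ be conjugate to $p$. The condition $r<1$ says that $k<p'$. Since $\theta=1+k(1/2-1/p')$, it implies $\theta/p'<1/2$. We can therefore choose $\delta,\eta>0$ with

$$\delta<\min\Big\{1,\frac1k-\frac1{p'}\Big\},\qquad \theta\Big(\delta+\frac1{p'}\Big)+\frac{2\eta}k<\frac12,\qquad 2\eta<\min\Big\{\theta-1,\frac13\Big\}. \tag{9}$$

Take $\lceil\eta\log_2n\rceil$ groups, numbered from $0$, of $M=\lfloor\varepsilon n^\theta\rfloor$ tasks each. The constant $\varepsilon\in(0,1)$ is fixed later, and no $C$ in the estimates below depends on it. Let $d=T$ and take a design as in Lemma 4. For task $t$ in group $l$ put

$$w_t=2^{-l}\in[n^{-\eta},1],\qquad s_t=w_t^{1/r},\qquad y_t=s_tx_t.$$

Thus task $t$ can be fitted by its own feature at cost $w_t$.

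Let $A$ be any global minimizer. Put $c_j=m_j^{r/k}$ and $\beta_j^t=\alpha_j^t/c_j$, with $0/0=0$. On selected rows,

$$|\beta_j^t|^p=m_j^{r-p}|\alpha_j^t|^p,\qquad c_j^k=\sum_t|\beta_j^t|^p.$$

We measure the sharing of features by

$$P_t=\sum_{j\ne t}|\beta_j^t|^p,\qquad Z_j=\sum_{t\ne j}|\beta_j^t|^p,\qquad Z=\sum_tP_t=\sum_jZ_j,\qquad \zeta=\max\{Zn^{-\theta},n^{-2\eta}\}.$$

Let $\xi_t=1-\alpha_t^t/s_t$. We will show that $\xi_t<1$ for most $t$.

First, replace column $t$ of $A$ by $s_t$ times the $t$-th coordinate vector. This is feasible. By concavity of $x^{r/p}$, the rows $j\ne t$ save at least $(r/p)P_t$ in total. If $|\alpha_t^t|>s_t$, row $t$ would also save, which is impossible. Hence $|\alpha_t^t|\le s_t$ and $0\le\xi_t\le2$.

The penalty of row $t$ rises by at most $s_t^r=w_t$. If $\xi_t\le1/2$, then $m_t\ge s_t/2$, and the rise is at most $r(s_t/2)^{r-1}\xi_ts_t$. In both cases it is at most $2w_t\xi_t$. Optimality gives

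$$P_t\le Cw_t\xi_t. \tag{10}$$

Second, we bound the gate. Since $|\beta_j^j|^p\le|\alpha_j^j|^r\le1$, we have $c_j^k\le1+Z_j$. Let $\pi$ rank the features by decreasing $Z_j$, so that $Z_j\le\zeta n^\theta/\pi(j)$. With the weights of Lemma 4, the first two conditions in (9) give, for large $n$,

$$\|(v_jc_j)_j\|_{p'}\le Cd^{\delta+1/p'}+C(\zeta n^{\theta-1})^{1/k}n^{1/p'}\le C\zeta^{1/k}\sqrt n. \tag{11}$$

Third, let $t$ be good for $\pi$, with $\xi_t>0$. Feasibility says that $\xi_ts_tx_t=\sum_{j\ne t}c_j\beta_j^tx_j$. Lemma 4, Hölder's inequality, (11) and (10) yield

$$\xi_ts_t\le C\zeta^{1/k}P_t^{1/p}\le C\zeta^{1/k}(w_t\xi_t)^{1/p}.$$

As $s_t=w_t^{1/p+1/k}$, this reads $\xi_t^{1/p'}\le C(\zeta/w_t)^{1/k}$. Put $\sigma=\min\{2,p'/k\}>1$. Since $\xi_t\le2$ and $1/(\sigma k)\ge1/p'$, every good $t$ satisfies

$$\xi_t\le C\min\{1,(\zeta/w_t)^\sigma\}. \tag{12}$$

This includes the case $p=1$, where $1/p'=0$.

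Finally, sum (10), using (12) for good tasks and $P_t\le C$ for the others:

$$Z\le CM\sum_{l\ge0}2^{-l}\min\{1,(2^l\zeta)^\sigma\}+C(n+dn^{-1/3}).$$

Because $\sigma>1$, the series decays geometrically on both sides of $2^{-l}=\zeta$ and is at most $C\zeta$. By (9), the last term is $o(n^{\theta-2\eta})$. Hence $Z\le(C\varepsilon+o(1))\zeta n^\theta$.

Fix $\varepsilon$ with $C\varepsilon\le1/2$. For large $n$ we get $Z<\zeta n^\theta$, which forces $\zeta=n^{-2\eta}$. Now (12) gives $\xi_t\le Cn^{-\eta\sigma}<1$, so $\alpha_t^t\ne0$ for every good $t$. At least $(1-o(1))d$ features are selected, and $d$ has order $n^\theta\log n$. ∎

**Lemma 6.** *Let $p=2$ and $k<2$. Take $Y=I_n$ and a Gaussian design with $d=\rho n$ columns, where $\rho>2/(2-k)$ is a fixed integer. Almost surely, every global minimizer of (3) selects at least $(1-o(1))\,2n/(2-k)$ features.*

**Proof.** We use the gate form (5). For $\epsilon>0$ put $f_\epsilon(c)=n^{-1}\mathrm{tr}(K_c+\epsilon I)^{-1}$. Suppose the gates are deterministic and the empirical law of the $c_j^2$ converges weakly to a probability measure $\mu$. The Marchenko–Pastur theorem [17] then states that $f_\epsilon(c)$ converges almost surely, and so in mean, to the positive solution $\chi=\chi_\epsilon$ of

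$$1=\epsilon\chi+\rho\int\frac{w\chi}{1+w\chi}\,d\mu(w). \tag{13}$$

We need this for gates that depend on $X$. For $c\in[0,B]^d$, the function $f_\epsilon(c)$ is $O_\epsilon(B/n)$-Lipschitz in the standard Gaussian matrix $\sqrt nX$. By Gaussian concentration, it deviates from its mean by more than $n^{-1/4}$ with probability at most $2\exp(-n^{3/2}/C_{\epsilon,B})$. A grid of mesh $1/n$ has $e^{O(n\log n)}$ points. Rounding to the grid changes $f_\epsilon$ by $O_{\epsilon,B}(\|X\|^2/n)$, which tends to zero almost surely and in mean.

If $\sum_jc_j^k=O(n)$, truncating the gate at $B$ changes $K_c$ by a matrix of rank $O(n/B^k)$, and $f_\epsilon$ by $O(1/(\epsilon B^k))$. Letting $B\to\infty$ shows that, almost surely, $f_\epsilon-\mathbb Ef_\epsilon\to0$ uniformly over such gates, for all rational $\epsilon$. So (13) applies to them even if they depend on $X$.

Put $\tau=1-k/2$, $x_*=\tau/(1-\tau)$ and $b=x_*^{k/2}/\tau$. Differentiating $x^{-\tau}(1+x)$ shows that

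$$x^{k/2}\ge\frac{bx}{1+x}\quad(x\ge0),\qquad\text{with equality only at }0\text{ and }x_*. \tag{14}$$

For $\chi>0$, open $\lceil n/\tau\rceil$ fixed features with $c_j^2=x_*/\chi$. The normalized trace of the inverse of their Wishart matrix $\sum_jx_jx_j^\top$ converges almost surely to $(1/\tau-1)^{-1}=x_*$. Hence $\Gamma(c)/n\to\chi+b\chi^{-k/2}$, and

$$\limsup_n\,\min_c\Gamma(c)/n\le\Gamma_*:=\min_{\chi>0}\big(\chi+b\chi^{-k/2}\big).$$

Now take any sequence of optimal gates. They satisfy $\sum_jc_j^k=O(n)$, so the empirical laws of the $c_j^2$ are tight. For any subsequential limit $\mu$ we get

$$\chi_\epsilon+\rho\int w^{k/2}d\mu\le\Gamma_*.$$

As $\epsilon\downarrow0$, the values $\chi_\epsilon$ increase to some $\chi\in(0,\Gamma_*]$ that solves (13) with $\epsilon=0$. By (14),

$$\Gamma_*\ge\chi+\rho\int w^{k/2}d\mu\ge\chi+b\chi^{-k/2}\ge\Gamma_*.$$

Equality forces $\mu$ to be supported on $\{0,x_*/\chi\}$. Then (13) gives $\rho\,\mu((0,\infty))=1/\tau$. Since $(0,\infty)$ is open and the subsequential limit was arbitrary,

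$$\liminf_n\ \frac{\#\{j:c_j>0\}}n\ge\frac1\tau=\frac2{2-k}.\qquad∎$$

## 5 Pruning Algorithm

For $p\ge2$, Lemma 1 shows that even local minimizers have $O(n)$ features. For $p=1$, local minimizers obey no bound in terms of $n$.

To see this, take any number of pairwise nonparallel unit vectors $x_t\in\mathbb R^2$, labels $y_t=x_t$ and the least squares loss. For small $\lambda$, the function $(1-s)^2+\lambda s^r$ has a strict local minimizer $s\in(0,1)$. At $A=sI$, an off-diagonal entry $\alpha_j^t$ raises the penalty at rate $\lambda rs^{r-1}=2(1-s)$. It lowers the loss at rate at most $2(1-s)|\langle x_j,x_t\rangle|$, which is strictly smaller. Near $sI$, erasing the off-diagonal entries therefore lowers the objective, and the diagonal problem separates over tasks. So $sI$ is a strict local minimizer of (2) that selects every feature.

A local method, such as the alternating scheme of [1], may thus stop far above the bound of Theorem 1. The proof in Section 3 gives a remedy.

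**Algorithm 1: Pruning for $1\le p<2$**

**Input:** $X$, $A$, $p$, $k$.

1. Zero the rows with $x_j=0$. Restrict to the selected features and the span of their columns. If none remain, stop.
2. Sweep the occupied levels to obtain $S_l$ and $D_l$. Start from the basis chosen by greedy volume maximization at the first level.
3. If every level has at most $C_1R^rD_l$ features, stop.
4. Choose a level with more. Draw the update (6) until it lowers $\Omega$ and removes a feature. Apply that draw and return to step 1.

**Output:** $A$, with $c_j=(p\gamma_1m_j^p/(k\gamma_2))^{1/(p+k)}$ and $\beta_j^t=\alpha_j^t/c_j$, where $0/0=0$.

**Theorem 2.** *Let $1\le p<2$, $r<1$ and $n\ge2$. Algorithm 1 returns a model with $O(n^\theta\log n)$ features, the same training predictions and no larger objective. Its expected number of operations is polynomial in $n,d,T$, when real arithmetic, powers, logarithms and rounding have unit cost.*

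**Proof.** Every step preserves $XA$ and does not raise $\Omega$. The bound on the output follows from step 3 and Lemma 2. Each accepted update removes a feature, so there are at most $d$ of them. By Lemma 3, each needs $O(1)$ draws in expectation.

The greedy basis has volume at least $1/n!$ times the largest volume of a basis [18]. By the Cauchy–Binet formula, its potential is within $O(n\log2d)$ of the maximum at the first level. Later levels raise that maximum by at most $2aWn$. Each move gains more than $1/2$, so a sweep makes $O(n\log2d)$ moves. It visits at most $d$ levels. ∎

By Lemma 5, no procedure that preserves predictions and does not raise the objective can guarantee a smaller order. Applied to a global minimizer, it must return another one.

## 6 Four Formulations

Table 1 lists the consequences for the formulations compared in [1].

**Table 1:** Worst-case number of selected features, over any number of tasks.

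| $p$ | $k$ | $r$ | Selected features | Source |
|---|---|---|---|---|
| 2 | 2 | 1 | at most $n^2$ for some minimizer | [8] |
| 1 | 1 | 1/2 | $\Theta(n^{3/2}\log n)$ | Theorem 1 |
| 2 | 1 | 2/3 | $(2-o(1))n$, and never above $2n$ | Theorem 1 |
| 1 | 2 | 2/3 | $\Theta(n^2\log n)$ | Theorem 1 |

1. The formulations $(2,1)$ and $(1,2)$ have the same outer exponent, and for one task they give the same penalty. With many tasks their worst cases differ by a factor of order $n\log n$. The outer exponent alone does not determine how sparse the gate is.

2. An $\ell_1$ penalty on the task-specific factor can enlarge the shared feature set. On the data of Lemma 5 for $(1,2)$, every minimizer selects order $n^2\log n$ features. On the same data, the convex formulation $(2,2)$ has a minimizer with at most $n^2$, and every minimizer of $(2,1)$ has at most $2n$.

Some restriction on $r$ is necessary. If $r>1$, the penalty is strictly convex, and a nonzero solution spreads its weight equally over any number of identical columns.

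## 7 Conclusion

In the nonconvex range, the number of features selected by multiplicative MTFL is bounded in terms of the rank of the pooled data alone. We found the exact worst-case order for every $p\ge1$ and the leading constant for $p=2$. For $p<2$, an efficient pruning algorithm attains that order. These worst-case bounds are most informative when many tasks share their examples and the features are redundant. The leading constants for $p\ne2$, and the largest support of a local minimizer for $1<p<2$, are not determined here.
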